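\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sp}{\mathrm{Sp}(2k,2n)}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Skew}{\mathrm{Skew}}
\newcommand{\SPD}{\mathrm{SPD}}
\newcommand{\tN}{\tilde N}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

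\title{Convex spectral cost functions for symplectic eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Brockett cost function for the symplectic eigenvalues of a matrix $M$ is the sum of the eigenvalues of $\tN X^TMX$, where $X$ is a rectangular symplectic matrix and $\tN$ is a weight. We replace this sum by an arbitrary convex function of the ordered logarithms of the eigenvalues. The function need not be smooth, symmetric, or monotone. For all symmetric positive-definite $M$ and $\tN$, we prove that every local minimizer is global. Where the cost is twice continuously differentiable, the second-order necessary conditions already imply global optimality. Both facts follow from one estimate: the vector of logarithms can be moved a fraction $t$ of the way to any other attainable vector by changing $X$ by $O(\sqrt t)$. The exponent is optimal.
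\end{abstract}

\section{Introduction}\label{sec:intro}
Let $J_{2n}=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$ and $1\le k\le n$. A matrix $X\in\R^{2n\times2k}$ is \emph{symplectic} if $X^TJ_{2n}X=J_{2k}$. Williamson's theorem \cite{Will} provides, for each symmetric positive-definite (spd) matrix $M$ of order $2n$, a square symplectic $S$ with
\[
S^TMS=\diag(D,D),\qquad D=\diag(d_1,\ldots,d_n),\qquad 0<d_1\le\cdots\le d_n.
\]
The $d_j$ are the \emph{symplectic eigenvalues} of $M$. For distinct indices $i_1,\ldots,i_k\le n$, the columns $i_1,\ldots,i_k,n+i_1,\ldots,n+i_k$ of any such $S$ form a \emph{symplectic eigenvector set} associated with $[d_{i_1},\ldots,d_{i_k}]$. These objects describe the normal modes of quadratic Hamiltonians and of Gaussian quantum states \cite{Weed}.

They can be found by optimization. The minimum of $\tr(X^TMX)$ over symplectic $X$ is $2(d_1+\cdots+d_k)$ \cite{Hiro,BJ}, and all local minimizers are global \cite{SAGS}. Following Brockett \cite{Brock}, Son \cite{Son} considered $\tr(\tN X^TMX)$, where $\tN=\diag(N,N)$ and $N$ is diagonal with distinct positive entries. He identified the stationary points as the symplectic eigenvector sets, computed the minimum, and excluded local nonglobal minimizers when $d_k<d_{k+1}$. The minimal value of the trace for more general weights is covered by Liang and Li \cite{LL}. More recently, global optimality of second-order stationary points has been studied for a penalized trace \cite{WXL} and for the nearest symplectic matrix problem \cite{XZT}.

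These results on local minimizers concern particular polynomial costs. We show that the phenomenon is a property of the whole spectrum. For any spd weight $\tN$ of order $2k$, let
\begin{equation}\label{eq:cost}
\Lambda(X)=\log\lambda(\tN X^TMX)\in\R^{2k},\qquad f_\varphi(X)=\varphi(\Lambda(X)),
\end{equation}
where $\lambda(\cdot)$ lists the eigenvalues in nonincreasing order and the logarithm is entrywise. The Brockett cost function corresponds to $\varphi(\sigma)=\sum_ie^{\sigma_i}$. Our central result, Thm.~\ref{thm:lift}, says that for symplectic $X_0,X_1$ in a bounded set and $t\in[0,1]$, there is a symplectic $X_t$ with
\begin{equation}\label{eq:main}
\Lambda(X_t)=(1-t)\Lambda(X_0)+t\Lambda(X_1),\qquad \|X_t-X_0\|\le c\sqrt t.
\end{equation}
For \emph{every} convex $\varphi$, and without separation of the symplectic eigenvalues or of the weights, we deduce that (i) a step of length at most $r$ can remove a fraction of order $r^2$ of the optimality gap, (ii) a nonglobal stationary point near which $f_\varphi$ is $C^2$ has negative curvature at least proportional to this gap, and (iii) every local minimizer is global. For symmetric nondecreasing $\varphi$, we also extend the formula for the minimum and, under strict convexity and differentiability, the description of the stationary points.

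For general $\varphi$, the minimizers need not be eigenvector sets, so one cannot proceed by listing and testing the candidates. The closest analogues of (iii) that we know are the local Lidskii theorems of Massey, Rios, and Stojanoff \cite{MRS}, which treat strictly convex unitarily invariant norms on unitary orbits. The idea of transferring local minimality through a map is studied in general in \cite{LKB}. Our proof draws on moment map theory, where qualitative convexity and openness theorems are known; see \cite{Knop} and, for convexity in the real case, \cite{OS}. The tools we borrow are credited where they appear.

Section~\ref{sec:prelim} contains background and auxiliary facts. The results are stated and proved in section~\ref{sec:main}, and section~\ref{sec:concl} concludes.

\paragraph{Notation}
The set of $2n\times2k$ symplectic matrices is $\Sp$. The real symmetric, skew-symmetric, and spd matrices of order $p$ form $\Sym(p)$, $\Skew(p)$, and $\SPD(p)$. The cone of nonincreasing vectors is $\R^p_\downarrow$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\cdot^*$ for the conjugate transpose, $[P,Q]=PQ-QP$, $\log^+=\max\{\log,0\}$, and $\mathrm D$ for the Fr\'echet derivative. The relation $P\sim Q$ means orthogonal similarity. For real skew-symmetric matrices, it is equivalent to equality of the singular values. Throughout, $M\in\SPD(2n)$ and $\tN\in\SPD(2k)$, and $\nu_1\le\cdots\le\nu_k$ are the symplectic eigenvalues of $\tN$.

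\section{Preliminaries}\label{sec:prelim}
The set $\Sp$ is a closed embedded submanifold of $\R^{2n\times2k}$, and its defining constraint is regular \cite{GSAS}. For a cost $f$ and $L\in\Skew(2k)$, the Lagrangian is
\[
\cL(X,L)=f(X)-\tr\bigl(L(X^TJ_{2n}X-J_{2k})\bigr).
\]
A feasible $X$ is \emph{stationary} if $\nabla_X\cL(X,L)=0$ for some $L$. It satisfies the \emph{second-order necessary condition} if, in addition, $\nabla^2_{XX}\cL(X,L)[Z,Z]\ge0$ for all $Z$ tangent to $\Sp$ at $X$. The result that we extend reads as follows.

\begin{theorem}[{\cite[sect.~3]{Son}}]\label{thm:son}
Let $\tN=\diag(N,N)$ with $N=\diag(\nu_1,\ldots,\nu_k)$ and $0<\nu_1<\cdots<\nu_k$. Consider $\tr(\tN X^TMX)$ on $\Sp$.
\begin{itemize}
\item[i)] The stationary points are the symplectic eigenvector sets of $M$.
\item[ii)] The minimum is $2\sum_{j=1}^k\nu_{k+1-j}d_j$. The minimizers are the symplectic eigenvector sets associated with $[d_k,\ldots,d_1]$.
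\item[iii)] If $d_k<d_{k+1}$, all other stationary points violate the second-order necessary condition.
\end{itemize}
\end{theorem}

We will mostly work with
\begin{equation}\label{eq:Y}
Y=M^{1/2}X\tN^{1/2},\qquad A=M^{-1/2}J_{2n}M^{-1/2},\qquad C=\tN^{1/2}J_{2k}\tN^{1/2}.
\end{equation}
Then $X$ is symplectic if and only if $Y^TAY=C$, and $\Lambda(X)=\log\lambda(Y^TY)$. The skew-symmetric matrices $A$ and $C$ have the eigenvalues $\pm\ii/d_j$ and $\pm\ii\nu_j$, respectively. Since $\|Y\|^2=\sum_ie^{\Lambda_i(X)}$, the map $\Lambda$ is proper on $\Sp$. In particular, its image is closed.

Next come three known facts about matrices.

\begin{lemma}\label{lem:known}
The following statements hold.
\begin{itemize}
\item[i)] Let $H$ and $G$ be nonsingular matrices of the same order, with $H$ Hermitian. For distinct indices $i_1,\ldots,i_q$,
\[
\prod_{j=1}^q\frac{\lambda_{i_j}(G^*HG)}{\lambda_{i_j}(H)}\le\prod_{j=1}^q\lambda_j(G^*G).
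\]
\item[ii)] A matrix trigonometric polynomial that is positive definite on $|z|=1$ equals $G(z)^*G(z)$ there, for a matrix polynomial $G$ that is nonsingular on $|z|\le1$.
\item[iii)] For each real square matrix $P$, there is $c$ such that any $P_1,P_2\sim P$ satisfy $P_2=Q^TP_1Q$ for an orthogonal $Q$ with $\|Q-I\|\le c\|P_2-P_1\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Statement i) is the multiplicative Lidskii theorem of Li and Mathias \cite{LM}, and ii) is the matrix Fej\'er--Riesz theorem \cite{DR}. In iii), we may assume $P_1=P$. The map $Q\mapsto Q^TPQ$ is a submersion onto a compact embedded manifold. A smooth local right inverse sending $P$ to $I$ gives the bound for $P_2$ near $P$. For the other $P_2$, it follows from the boundedness of the orthogonal group.
\end{proof}

Recall that $u:\C^q\to[-\infty,\infty)$ is \emph{plurisubharmonic} (psh) if it is upper semicontinuous and satisfies the sub-mean value inequality on each circle in each complex line. The one-variable facts used in the next proof can be found in \cite{Rans}.

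\begin{lemma}\label{lem:psh}
Let $r>0$.
\begin{itemize}
\item[i)] Let $u$ be psh on $\C^q$ with $u(v)\le\|v\|^2$ everywhere and with equality at a point of norm $R\ge r$. Put $\beta=\max_{\|v\|\le r}u(v)$. Then
\[
u(v)\le\beta+\|v\|^2+2R^2\log^+(\|v\|/r)\quad\text{for all }v.
\]
\item[ii)] There is an absolute constant $c_0$ with the following property. If $-w$ is psh on $\C^q$ and $w(v)\ge0$ for $\|v\|_\infty<2r$, then the mean of $w$ over the real cube $[-r,r]^q$ is at most $c_0^q\,w(a)$ for every $a\in\C^q$ with $\|a\|_\infty\le r$.
\end{itemize}
\end{lemma}
\begin{proof}
By the three-circles theorem on the lines through the origin, $m(s)=\max_{\|v\|\le s}u(v)$ is a nondecreasing convex function of $\log s$. Since $m(s)\le s^2$ with equality at $s=R$, its slopes with respect to $\log s$ are at most $2R^2$ on $(0,R]$. Thus $m(s)\le\beta+2R^2\log^+(s/r)$ for $s\le R$. This proves i) for $\|v\|\le R$. It also shows that $\beta+2R^2\log(R/r)\ge R^2>0$, so for $\|v\|>R$ the claim follows from $u(v)\le\|v\|^2$.

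For ii), we may take $r=1$. By integrating one variable at a time, we may also take $q=1$, and we may assume $w(a)<\infty$. By the Riesz decomposition on $|z|<2$, it suffices to treat nonnegative harmonic functions and the Green functions of this disc. Harnack's inequality on $|z|<3/2$ covers the harmonic functions and the Green functions with pole $p$, $|p|\ge3/2$. For $|p|<3/2$, the integral of the Green function over $[-1,1]$ is uniformly bounded, and its value at $a$ is uniformly bounded away from zero.
\end{proof}

\section{Main results}\label{sec:main}
We consider the problem
\[
\min_{X\in\Sp}f_\varphi(X),\qquad \varphi:\R^{2k}_\downarrow\to\R\ \text{convex}.
\]
Formula \eqref{eq:cost} defines $f_\varphi$ for all $X$ of full column rank. Writing $\lambda_i=\lambda_i(\tN X^TMX)$, the class includes
\begin{itemize}
\item $\sum_i\lambda_i^p$ for every real $p$, and $\log\det(I+\tN X^TMX)$;
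\item every unitarily invariant norm of $M^{1/2}X\tN^{1/2}$;
\item each $\lambda_i$, each $1/\lambda_i$, and each ratio $\lambda_i/\lambda_j$, such as the condition number;
\item the residual $\|\Lambda(X)-\sigma\|$ of an inverse eigenvalue problem with target $\sigma$.
\end{itemize}
We first extend parts ii) and i) of Thm.~\ref{thm:son}, which takes only known tools. The main work concerns part iii).

\begin{proposition}\label{prop:value}
Let $\varphi:\R^{2k}\to\R$ be convex, permutation invariant, and nondecreasing in each variable. Let $\sigma_*\in\R^{2k}_\downarrow$ consist of the numbers $\log(\nu_{k+1-j}d_j)$, $j=1,\ldots,k$, each taken twice.
\begin{itemize}
\item[i)] The minimum of $f_\varphi$ on $\Sp$ is $\varphi(\sigma_*)$.
\item[ii)] If $\varphi$ is also differentiable and strictly convex, then $f_\varphi$ has the same stationary points and global minimizers as $\tr(\tN X^TMX)$. For $\tN$ as in Thm.~\ref{thm:son}, they are therefore the symplectic eigenvector sets described there.
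\end{itemize}
\end{proposition}
\begin{proof}
Let $Y=UG$ be the polar decomposition of a feasible $Y$, so that $\ii C=G(\ii U^TAU)G$. The eigenvalues of $\ii U^TAU$ are $\pm b_j$ with $b_1\ge\cdots\ge b_k>0$, and $b_j\le1/d_j$ by Cauchy interlacing. The ratios in Lem.~\ref{lem:known}(i) are $\nu_{k+1-j}/b_j\ge\nu_{k+1-j}d_j$, each occurring twice. Hence $\Lambda(X)$ weakly majorizes $\sigma_*$, which gives $f_\varphi(X)\ge\varphi(\sigma_*)$ \cite[chap.~II]{Bhatia}. To attain the bound, write $\tN=T\diag(N,N)T^T$ with $T$ symplectic and $N=\diag(\nu_1,\ldots,\nu_k)$. If $XT$ is a symplectic eigenvector set associated with $[d_k,\ldots,d_1]$, then $\Lambda(X)=\sigma_*$.

Now assume the hypotheses of ii). The nonincreasing vectors that weakly majorize $\sigma_*$ form a convex set, on which $\varphi$ has the unique minimizer $\sigma_*$. So the set of global minimizers is $\Lambda^{-1}(\sigma_*)$, whatever $\varphi$ is.

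Moreover, $\partial_i\varphi>0$, and $\partial_i\varphi(\sigma)=\partial_j\varphi(\sigma)$ if and only if $\sigma_i=\sigma_j$. Write $Y^TY=V\diag(e^{\sigma})V^T$ with $V$ orthogonal. Then $\Gamma=V\diag(\nabla\varphi(\sigma))V^T$ is nonsingular and has the same eigenspaces as $Y^TY$. By the formula for derivatives of spectral functions \cite{Lewis}, the gradient of the cost with respect to $Y$ is $2Y(Y^TY)^{-1}\Gamma$. Stationarity thus means
\[
Y(Y^TY)^{-1}\Gamma=AYL\quad\text{for some }L\in\Skew(2k).
\]
Multiplication by $Y^T$ forces $L=C^{-1}\Gamma$, which is skew-symmetric exactly when $[\Gamma,C]=0$. Consequently, stationarity is equivalent to
\[
[Y^TY,C]=0\quad\text{and}\quad AY=Y(Y^TY)^{-1}C.
\]
These conditions do not involve $\varphi$, and the trace is one of the costs under consideration.
\end{proof}

We turn to \eqref{eq:main}. Let $\mathcal M$ be a subset of a Euclidean space. We say that $\Phi:\mathcal M\to\R^p$ \emph{lifts segments} if, for every compact $\cK\subset\mathcal M$, there is $c>0$ such that for all $x_0,x_1\in\cK$ and $t\in[0,1]$, some $x\in\mathcal M$ satisfies
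\[
\Phi(x)=(1-t)\Phi(x_0)+t\Phi(x_1),\qquad\|x-x_0\|\le c\sqrt t.
\]
No continuous dependence of $x$ on $t$ is required. The cases $t=0$ and $t=1$ are trivial, so in the proofs we take $0<t<1$ and denote such an $x$ by $x_t$. We establish an estimate of this kind successively for a quadratic matrix equation, an additive eigenvalue problem, a multiplicative one, and finally $\Lambda$.

Let $\fA\subset\R^{m\times m}$ be a subalgebra that contains $I$ and is closed under transposition. Let $\cT\subset\R^{m\times m}$ be a subspace with $\fA\cT\fA\subset\cT$. For $T\in\cT$, let $\mu(T)$ be the orthogonal projection of $TT^T-T^TT$ onto $\fA$. It is symmetric. An element of $\fA$ is \emph{central} if it commutes with all of $\fA$.

\begin{proposition}\label{prop:core}
Let $T_0,T_1\in\cT$ be such that $\theta_0=\mu(T_0)$ and $\theta_1=\mu(T_1)$ are central. For each $t\in(0,1)$, there is $T_t\in\cT$ with
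\[
\mu(T_t)=(1-t)\theta_0+t\theta_1,\qquad\|T_t-T_0\|\le c\sqrt t\,\|T_1-T_0\|,
\]
where $c$ depends only on $q=\dim\cT$.
\end{proposition}

The proof uses the function of Kempf and Ness \cite{KN}, shifted by a character as in King \cite{King}. Its second step is an instance of Kiselman's minimum principle \cite{Kis} in the form for group actions due to Loeb \cite{Loeb}; we include a direct argument. Plurisubharmonic functions were used to prove convexity of moment map images in \cite{HH}. Here they also supply the distance bound.

\begin{proof}
\emph{Step 1: a gap function.} Put $\fA_\C=\fA+\ii\fA$ and $\cT_\C=\cT+\ii\cT$. For a central symmetric $\theta$, $T\in\cT_\C$, and a nonsingular $G\in\fA_\C$, define
\[
F_\theta(T,G)=\|GTG^{-1}\|^2-\tr\bigl(\theta\log(G^*G)\bigr),\qquad
\Delta_\theta(T)=\|T\|^2-\inf_GF_\theta(T,G)\in[0,\infty].
\]
The function $F_\theta$ depends on $G$ only through $G^*G$. Its trace term is a real linear combination of the numbers $\log|\det(G|_E)|$, where $E$ runs over the eigenspaces of $\theta$. This term is therefore harmonic along holomorphic curves $G(z)$ and additive on products. Additivity gives
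\begin{equation}\label{eq:cocycle}
\Delta_\theta(T)=\Delta_\theta(T')+\|T\|^2-F_\theta(T,G),\qquad T'=GTG^{-1}.
\end{equation}
For Hermitian $\xi\in\fA_\C$, the function $s\mapsto F_\theta(T,e^{s\xi}G)$ is an affine function plus a nonnegative combination of exponentials, and hence convex. If $T'$ is real, then
\begin{equation}\label{eq:derivative}
\frac{d}{ds}\Big|_{s=0}F_\theta(T,e^{s\xi}G)=2\tr\bigl(\xi(\mu(T')-\theta)\bigr).
\end{equation}
Every $G^*G$ has the form $e^{2\xi}$. Convexity and \eqref{eq:derivative} thus yield $\Delta_{\theta_0}(T_0)=\Delta_{\theta_1}(T_1)=0$.

\emph{Step 2: the function $\psi(T)=\inf_GF_\theta(T,G)$ is psh on $\cT_\C$.} As an infimum of continuous functions, it is upper semicontinuous. Let $T(z)$ be a complex affine function of $z$, and let $\gamma$ be a continuous function on $|z|=1$ with $\gamma(z)>\psi(T(z))$.

Divide the circle into finitely many closed arcs, on each of which one constant $G$ gives $F_\theta(T(z),G)<\gamma(z)$. Near a common endpoint, both adjacent choices $G_1,G_2$ give this inequality. There we pass from $G_1^*G_1$ to $G_2^*G_2=G_1^*e^{2\xi}G_1$ along $G_1^*e^{2s\xi}G_1$, $0\le s\le1$, which preserves the inequality by convexity. We obtain a continuous positive-definite choice of $G^*G$ on the circle. By Fej\'er approximation, it can be taken to be a trigonometric polynomial with coefficients in $\fA_\C$.

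The $*$-algebra $\fA_\C$ is $*$-isomorphic to a direct sum of full matrix algebras. Lem.~\ref{lem:known}(ii), applied in each summand, gives an $\fA_\C$-valued polynomial $G(z)$ that is nonsingular on $|z|\le1$ and satisfies $F_\theta(T(z),G(z))<\gamma(z)$ on $|z|=1$. The left-hand side is subharmonic near the closed disc. Hence $\psi(T(0))\le F_\theta(T(0),G(0))$ is at most the mean of $\gamma$. Taking the infimum over $\gamma$ proves the sub-mean value inequality.

\emph{Step 3: a good real point near $T_0$.} We may assume $R=\|T_1-T_0\|>0$. Put $r=\sqrt t\,R$, and identify $\cT_\C$ with $\C^q$ through an orthonormal basis of $\cT$. The functions
\[
u_j(v)=\|v\|^2-\Delta_{\theta_j}(T_0+v),\qquad j=0,1,
\]
differ from translates of those in Step 2 by real affine functions, so they are psh. They satisfy $u_j(v)\le\|v\|^2$, $u_0(0)=0$, and $u_1(T_1-T_0)=R^2$. Let $\beta=\max_{\|v\|\le r}u_1(v)$. By Lem.~\ref{lem:psh}(i),
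\begin{equation}\label{eq:growth}
-\Delta_{\theta_1}(T')\le\beta+2R^2\log^+(\|T'-T_0\|/r)\qquad\text{for all }T'\in\cT_\C.
\end{equation}
For $\|v\|_\infty<2r$, we have $\|v\|^2\le4qr^2$. Therefore the functions
\[
w_0=4qr^2-u_0,\qquad w_1=\beta+8qR^2-u_1
\]
are nonnegative there. In the ball $\|v\|\le r$, they take the values $4qr^2$ and $8qR^2$, respectively. By Lem.~\ref{lem:psh}(ii), the mean of $w_0+tw_1$ over $[-r,r]^q$ is at most $Kr^2$, where $K=12qc_0^q$. Choose $v$ in this cube with $w_0(v)+tw_1(v)\le Kr^2$, and set $T=T_0+v\in\cT$. Then $\Delta_{\theta_0}(T)\le w_0(v)$ and $\Delta_{\theta_1}(T)+\beta\le w_1(v)$ are finite, and
\begin{equation}\label{eq:good}
\|T-T_0\|\le\sqrt q\,r,\qquad\Delta_{\theta_0}(T)+t\bigl(\Delta_{\theta_1}(T)+\beta\bigr)\le Kr^2.
\end{equation}

\emph{Step 4: minimization.} Let $\theta=(1-t)\theta_0+t\theta_1$ and
\[
F(G)=F_\theta(T,G)=(1-t)F_{\theta_0}(T,G)+tF_{\theta_1}(T,G).
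\]
By Step 3, $F$ is bounded below. Apply \eqref{eq:cocycle} to $\theta_0$ and $\theta_1$, and use $\Delta_{\theta_0}\ge0$, \eqref{eq:growth}, and \eqref{eq:good}. This gives
\begin{equation}\label{eq:self}
\|T\|^2-F(G)\le Kr^2+2r^2\log^+\bigl(\|GTG^{-1}-T_0\|/r\bigr).
\end{equation}

From now on, $G$ ranges over the nonsingular elements of the real algebra $\fA$. On this set, $\omega(G)=\log(\|G\|^2+\|G^{-1}\|^2)$ is positive and has compact sublevel sets. So $F+\varepsilon\omega$ has a minimizer $G_\varepsilon$ for each $\varepsilon>0$. We may take it to be spd, because both terms depend only on $G^TG$. As $\varepsilon\to0$, we have $F(G_\varepsilon)\to\inf F$.

Put $T^\varepsilon=G_\varepsilon TG_\varepsilon^{-1}$. Since $|\frac d{ds}\omega(e^{s\xi}G)|\le2\|\xi\|$, formula \eqref{eq:derivative} with $\xi=\mu(T^\varepsilon)-\theta$ gives $\|\mu(T^\varepsilon)-\theta\|\le\varepsilon$. Expanding the square, we also find
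\[
\|T^\varepsilon-T\|^2=F(I)+F(G_\varepsilon)-2F(G_\varepsilon^{1/2})\le\|T\|^2-F(G_\varepsilon)+o(1).
\]
Thus $T^\varepsilon$ stays bounded as $\varepsilon\to0$. Any limit point $T_t$ satisfies $\mu(T_t)=\theta$. By the last display, \eqref{eq:good}, and \eqref{eq:self}, the number $y=\|T_t-T_0\|/r$ obeys
\[
y\le\sqrt q+(K+2\log^+y)^{1/2}.
\]
This bounds $y$ in terms of $q$ alone.
\end{proof}

Let $\cB$ be the set of nonsingular matrices in $\Skew(2n)$. Each $B\in\cB$ has a polar decomposition $B=\Omega e^H$, where $H=H(B)=\frac12\log(B^TB)$ and $\Omega=\Omega(B)$ is orthogonal, skew-symmetric, and commutes with $H$. On $\cB\times\Sym(2n)$, we define
\begin{align*}
\Sigma_0(B,W)&=\Bigl(\lambda(H),\ \lambda(W),\ \lambda\bigl(H+\tfrac12(W+\Omega^TW\Omega)\bigr)\Bigr),\\
\Sigma(B,W)&=\Bigl(\lambda(H),\ \lambda(W),\ \lambda\bigl(H(e^{W/2}Be^{W/2})\bigr)\Bigr).
\end{align*}
The first and last components of $\Sigma$ are the logarithms of the singular values of $B$ and of $e^{W/2}Be^{W/2}$. We treat $\Sigma_0$ by encoding spectra in chains of matrices, a device familiar from Horn's problem \cite{CBG}.

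\begin{lemma}\label{lem:additive}
The map $\Sigma_0$ lifts segments.
\end{lemma}
\begin{proof}
Let $\mathbb F$ be $\R$ or $\C$, and let $\alpha\in\R^p_\downarrow$. Consider matrices $K_j\in\mathbb F^{(j+1)\times j}$ with
\begin{equation}\label{eq:chain}
K_{j-1}K_{j-1}^*-K_j^*K_j=(\alpha_{j+1}-\alpha_j)I_j,\qquad j=1,\ldots,p-1,
\end{equation}
where $K_0K_0^*=0$. By induction, $K_jK_j^*$ has the eigenvalues $\alpha_i-\alpha_{j+1}$, $i\le j+1$. So the matrix $\alpha_pI+K_{p-1}K_{p-1}^*$, which we say the chain \emph{represents}, has spectrum $\alpha$. Conversely, every Hermitian matrix over $\mathbb F$ with spectrum $\alpha$ is represented by a chain. Indeed, take $K_j$ to be $\diag(\sqrt{\alpha_i-\alpha_{j+1}})_{i\le j}$ with a zero row appended, and multiply $K_{p-1}$ on the left by a unitary matrix of eigenvectors.

The map $\Sigma_0$ is invariant under simultaneous orthogonal similarity, and every $\Omega$ is orthogonally similar to $J=J_{2n}$. We may thus assume that both given points have $\Omega=J$. Identify $\C^j$ with $\R^{2j}$, where $\ii$ acts as $J_{2j}$. Then $H$ is a Hermitian $n\times n$ matrix, and $\pi(W)=\frac12(W+J^TWJ)$ is the orthogonal projection of $W$ onto the complex-linear matrices. The eigenvalues of a Hermitian matrix are simply doubled when it is read as a real matrix. Put $H'=-H-\pi(W)$.

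Represent $H$ and $H'$ by complex chains $(K_j)$ and $(K'_j)$ with $p=n$, and $W$ by a real chain $(K''_j)$ with $p=2n$. If $\alpha,\alpha',\alpha''$ are the three spectra, the relation $H+H'+\pi(W)=0$ becomes
\begin{equation}\label{eq:center}
K_{n-1}K_{n-1}^*+K'_{n-1}(K'_{n-1})^*+\pi\bigl(K''_{2n-1}(K''_{2n-1})^T\bigr)=-(\alpha_n+\alpha'_n+\alpha''_{2n})I.
\end{equation}

Let $\R^m$ be the orthogonal sum of two copies of $\C^1,\ldots,\C^{n-1}$, the spaces $\R^1,\ldots,\R^{2n-1}$, and one space $\C^n=\R^{2n}$ at which all three chains end. Let $\fA$ consist of the block diagonal matrices that are complex linear on the complex summands, including the last one. Let $\cT$ consist of the block matrices whose only nonzero blocks are arbitrary $K_j,K'_j,K''_j$, each mapping a summand to the next one in its chain. Then $\fA\cT\fA\subset\cT$, and the diagonal blocks of $\mu(T)$ are the left-hand sides of \eqref{eq:chain} and \eqref{eq:center}. Together, these equations say that $\mu(T)$ equals a central element that depends linearly on $(\alpha,\alpha',\alpha'')$.

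Two points in a given compact set thus yield uniformly bounded $T_0,T_1\in\cT$. Prop.~\ref{prop:core} gives $T_t=T_0+O(\sqrt t)$ that solves \eqref{eq:chain} and \eqref{eq:center} for the interpolated spectra. Its chains represent matrices $H_t,H'_t,W_t$ that have these spectra and satisfy $H_t+H'_t+\pi(W_t)=0$. They differ from $H_0,H'_0,W_0$ by $O(\sqrt t)$, uniformly. The required point is $(Je^{H_t},W_t)$.
\end{proof}

To pass from $\Sigma_0$ to $\Sigma$, we use a deformation. It is modeled on those by which Duistermaat \cite{Duis} and Alekseev, Meinrenken, and Woodward \cite{AMW} relate additive and multiplicative eigenvalue problems.

\begin{lemma}\label{lem:mult}
The map $\Sigma$ lifts segments.
\end{lemma}
\begin{proof}
It suffices to find a diffeomorphism $\Psi$ of $\cB\times\Sym(2n)$ with $\Sigma\circ\Psi=\Sigma_0$. Indeed, for endpoints in a compact set, the points given by Lem.~\ref{lem:additive} have bounded $H_t$ and $W_t$. So they lie in a compact set, on which $\Psi$ is Lipschitz.

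\emph{Step 1: a commutation formula.} Put $\cV(B)=H(B)B$ and $\cW(B)=\frac12(WB+BW)$. Write $B=\sum_a\ii a\Pi_a$, where the $\Pi_a$ are the spectral projectors of the Hermitian matrix $-\ii B$. Then $\cV(B)=\sum_a\ii h(a)\Pi_a$ with $h(a)=a\log|a|$. Denote by $h[a,b]$ the divided difference of $h$. The function
\[
\chi(a,b)=(a+b)(h[a,b]-1)-h(a)-h(b)
\]
is real analytic on $(\R\setminus\{0\})^2$ and vanishes for $a=b$. Hence $\chi(a,b)=2(b-a)\gamma(a,b)$ with $\gamma$ real analytic. Moreover, $\gamma(b,a)=-\gamma(a,b)$ and $\gamma(-a,-b)=\gamma(a,b)$. Since $\overline{\Pi_a}=\Pi_{-a}$, the matrix
\[
\kappa(B,W)=\sum_{a,b}\gamma(a,b)\Pi_aW\Pi_b
\]
is real and skew-symmetric. It is linear in $W$. It is smooth in $B$, because locally it is a double Cauchy integral of resolvents over fixed contours. The Daleckii--Krein formula \cite[chap.~V]{Bhatia} gives $\Pi_a\,\mathrm D\cV(B)[E]\,\Pi_b=h[a,b]\Pi_aE\Pi_b$. It follows that
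\begin{equation}\label{eq:bracket}
\mathrm D\cV(B)[\cW(B)]-\cW(\cV(B))-\cW(B)=[\kappa(B,W),B],
\end{equation}
since both sides have the $(a,b)$ block $\frac\ii2\chi(a,b)\Pi_aW\Pi_b$.

\emph{Step 2: integration.} Let $B_s=e^{sW/2}Be^{sW/2}$ and $\kappa_s=\kappa(B_s,W)$. Let $\mathcal D$ be the self-adjoint operator $E\mapsto\frac12[W,E]$ on $\R^{2n\times2n}$. We differentiate $e^{-sW/2}\cV(B_s)e^{-sW/2}$ in $s$, use \eqref{eq:bracket} at $B_s$, and integrate over $[0,1]$. The result is
\begin{equation}\label{eq:integrated}
e^{-W/2}\cV(B_1)e^{-W/2}=\cV(B)+\cW(B)+EB+BE^T,\qquad E=\int_0^1e^{-s\mathcal D}\kappa_s\,ds.
\end{equation}
The identity $e^{-sx}\sinh x=\sinh((1-s)x)+e^{-x}\sinh(sx)$ gives $E=\eta-e^{-W/2}\rho\,e^{W/2}$, where
\[
\eta(B,W)=\int_0^1\frac{\sinh((1-s)\mathcal D)}{\sinh\mathcal D}\,\kappa_s\,ds,\qquad
\rho(B,W)=-\int_0^1\frac{\sinh(s\mathcal D)}{\sinh\mathcal D}\,\kappa_s\,ds.
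\]
The quotients are even real analytic functions of $\mathcal D$, so they commute with transposition. Thus $\eta$ and $\rho$ are smooth and skew-symmetric, and $\eta(B,0)=0$. Now \eqref{eq:integrated} becomes
\begin{equation}\label{eq:key}
e^{W/2}\bigl(\cV(B)+[\eta,B]+\cW(B)\bigr)e^{W/2}=\cV(B_1)+[\rho,B_1].
\end{equation}

\emph{Step 3: the flow.} Write $B^{(\tau)}=\Omega(B)e^{\tau H(B)}$. With $W$ fixed, consider
\[
\frac{dB}{d\tau}=\bigl[\tau^{-1}\eta(B^{(\tau)},\tau W),\,B\bigr],\qquad0\le\tau\le1.
\]
The right-hand side is smooth also at $\tau=0$, because $\eta(\cdot,0)=0$. Each solution stays in a compact orthogonal similarity orbit. Hence $\Psi(B(0),W)=(B(1),W)$ is a diffeomorphism of $\cB\times\Sym(2n)$, and it preserves $\lambda(H(B))$ and $\lambda(W)$.

Along a solution, set $U=B(\tau)^{(\tau)}$ and $\hat U=e^{\tau W/2}Ue^{\tau W/2}$. Then $\tau\,dU/d\tau=\cV(U)+[\eta(U,\tau W),U]$. Formula \eqref{eq:key} at $(U,\tau W)$ gives
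\[
\tau\,\frac{d\hat U}{d\tau}=\cV(\hat U)+[\rho(U,\tau W),\hat U].
\]
Differentiating $H(B^{(s)})=sH(B)$ at $s=1$ shows that $\mathrm DH(B)[\cV(B)]=H(B)$. Also, $H$ is equivariant under orthogonal similarity. Therefore $P(\tau)=\tau^{-1}H(\hat U)$ satisfies $\tau\,dP/d\tau=[\rho,P]$, and its spectrum is constant on $(0,1]$.

At $\tau=1$, this spectrum is the last component of $\Sigma(B(1),W)$. On the other hand, with $\Omega$ and $H$ evaluated at $B(\tau)$,
\[
\hat U=\Omega\Bigl(I+\tau\bigl(H+\tfrac12(W+\Omega^TW\Omega)\bigr)\Bigr)+O(\tau^2).
\]
So, as $\tau\to0$, the spectrum of $P(\tau)$ tends to the last component of $\Sigma_0(B(0),W)$. This proves $\Sigma\circ\Psi=\Sigma_0$.
\end{proof}

One more deformation reduces the rectangular case to the square one. For a matrix $B$ of order $2n$, let $B_{11}$ be its leading block of order $2k$. For $\ell>0$, define the compact set
\[
\cS_\ell=\bigl\{(B,W)\in\Skew(2n)\times\Sym(2k):\ B\sim A,\ \ e^{W/2}B_{11}e^{W/2}\sim C,\ \ \|W\|\le\ell\bigr\}.
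\]

\begin{lemma}\label{lem:rect}
Let $k<n$, $\ell>0$, and $E_\delta=\diag(e^W,\delta I_{2n-2k})$. For every sufficiently small $\delta>0$, there is a diffeomorphism $\Theta(B,W)=(B',W)$ from an open neighborhood of $\cS_\ell$ onto an open subset of $\Skew(2n)\times\Sym(2k)$ with the following properties. First, $B'\sim B$. Second, the $2k$ largest singular values of $E_\delta^{1/2}B'E_\delta^{1/2}$ are the singular values of $e^{W/2}B_{11}e^{W/2}$.
\end{lemma}
\begin{proof}
On $\cS_\ell$, the matrix $E_0B$ has the eigenvalues $\pm\ii\nu_j$ and $0$. Its spectral projector for the nonzero ones is $\left[\begin{smallmatrix}I&B_{11}^{-1}B_{12}\\0&0\end{smallmatrix}\right]$. Hence, for $(B,W,\delta)$ in an open neighborhood of $\cS_\ell\times\{0\}$, the matrix $P=E_\delta B$ has exactly $2k$ eigenvalues outside the circle $|z|=\nu_1/2$ and none on it. The spectral projector $\Pi$ for these eigenvalues is real and smooth. Shrinking the neighborhood, we may assume that $\Pi_{11}$ and $e^W-\delta I$ are nonsingular. The row space of $\Pi$ is then that of $[I\ \ G]$, where $G=\Pi_{11}^{-1}\Pi_{12}$. Since $BP=-P^TB$ and the circle is symmetric about $0$, we have $B\Pi=\Pi^TB$.

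With $W$ fixed, consider
\[
\frac{dB}{d\delta}=[B,\eta],\qquad\eta=\begin{bmatrix}0&K\\-K^T&0\end{bmatrix},\qquad K=\tfrac12(e^W-\delta I)^{-1}G.
\]
Along its solutions,
\[
\frac{dP}{d\delta}=[P,\eta]+\Xi B,\qquad\Xi=\frac{dE_\delta}{d\delta}+[\eta,E_\delta]=\begin{bmatrix}0&-G/2\\-G^T/2&I\end{bmatrix}.
\]
We have $[I\ \ G]\,\Xi\,[I\ \ G]^T=0$, and so $\Pi\Xi B\Pi=\Pi\Xi\Pi^TB=0$. Consequently, for each integer $p\ge1$,
\[
\frac d{d\delta}\tr(\Pi P^p)=p\tr\Bigl(\Pi P^{p-1}\frac{dP}{d\delta}\Bigr)=0.
\]
The $2k$ eigenvalues of $P$ outside the circle are thus constant.

By compactness, for small $\delta$ the flow from time $0$ to time $\delta$ is defined on a neighborhood of $\cS_\ell$. Let $\Theta$ be this flow map. The first property holds because $\eta$ is skew-symmetric. At time $0$, the constant eigenvalues are those of $e^{W/2}B_{11}e^{W/2}$. At time $\delta$, they are the $2k$ eigenvalues of largest modulus of $E_\delta^{1/2}B'E_\delta^{1/2}$. Both matrices are skew-symmetric, so the second property follows.
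\end{proof}

We can now prove \eqref{eq:main}.

\begin{theorem}\label{thm:lift}
Let $1\le k\le n$, $M\in\SPD(2n)$, and $\tN\in\SPD(2k)$. For every bounded $\cK\subset\Sp$, there is $c=c(M,\tN,\cK)>0$ such that for all $X_0,X_1\in\cK$ and $t\in[0,1]$, some $X\in\Sp$ satisfies
\[
\Lambda(X)=(1-t)\Lambda(X_0)+t\Lambda(X_1),\qquad\|X-X_0\|\le c\sqrt t.
\]
\end{theorem}
\begin{proof}
Put $\sigma_t=(1-t)\Lambda(X_0)+t\Lambda(X_1)$, and let $\ell>0$ bound $\|\Lambda\|$ on $\cK$. We first treat $t\le t_0$. Here $t_0>0$ and all implied constants depend only on $M$, $\tN$, and $\ell$.

For $j=0,1$, let $Y_j$ correspond to $X_j$ by \eqref{eq:Y}. By the polar decomposition,
\[
Y_j=Q_j\begin{bmatrix}e^{W_j/2}\\0\end{bmatrix},\qquad W_j=\log(Y_j^TY_j),
\]
with $Q_j$ orthogonal of order $2n$. Set $B_j=Q_j^TAQ_j$. Then $\lambda(W_j)=\Lambda(X_j)$ and $e^{W_j/2}(B_j)_{11}e^{W_j/2}=C$, so $(B_j,W_j)\in\cS_\ell$. We claim that there is $(B_t,W_t)=(B_0,W_0)+O(\sqrt t)$ with
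\begin{equation}\label{eq:claim}
B_t\sim A,\qquad\lambda(W_t)=\sigma_t,\qquad e^{W_t/2}(B_t)_{11}e^{W_t/2}\sim C.
\end{equation}
For $k=n$, this is Lem.~\ref{lem:mult}, because the first and last components of $\Sigma$ agree at the two endpoints.

For $k<n$, fix $\delta$ as in Lem.~\ref{lem:rect} with $\log\delta\le-\ell-1$. Put $(B'_j,W_j)=\Theta(B_j,W_j)$ and $\hat W_j=\diag(W_j,(\log\delta)I)$. The pairs $(B'_j,\hat W_j)$ lie in a fixed compact subset of $\cB\times\Sym(2n)$. Lem.~\ref{lem:mult} gives $(B'_t,\hat W_t)=(B'_0,\hat W_0)+O(\sqrt t)$ at which $\Sigma$ takes the interpolated value. In particular,
\[
B'_t\sim A,\qquad\lambda(\hat W_t)=(\sigma_t,\log\delta,\ldots,\log\delta),
\]
and the $2k$ largest singular values of $e^{\hat W_t/2}B'_te^{\hat W_t/2}$ are those of $C$.

The eigenvalue $\log\delta$ is at distance at least $1$ from the other eigenvalues. So its spectral projectors for $\hat W_t$ and $\hat W_0$ differ by $O(\sqrt t)$. By Lem.~\ref{lem:known}(iii), applied to these projectors, we can conjugate $(B'_t,\hat W_t)$ by an orthogonal matrix $I+O(\sqrt t)$ to arrange that $\hat W_t=\diag(W_t,(\log\delta)I)$. If $t_0$ is small, then $(B'_t,W_t)$ lies in a fixed compact neighborhood of $\Theta(\cS_\ell)$ inside the range of $\Theta$, on which $\Theta^{-1}$ is Lipschitz. By Lem.~\ref{lem:rect}, the pair $(B_t,W_t)=\Theta^{-1}(B'_t,W_t)$ satisfies \eqref{eq:claim}. This proves the claim.

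By \eqref{eq:claim} and Lem.~\ref{lem:known}(iii), there are orthogonal matrices $U,V$ of the form $I+O(\sqrt t)$ with $B_t=U^TB_0U$ and $e^{W_t/2}(B_t)_{11}e^{W_t/2}=VCV^T$. The matrix
\[
Y_t=Q_0U\begin{bmatrix}e^{W_t/2}\\0\end{bmatrix}V
\]
satisfies $Y_t^TAY_t=C$, $\log\lambda(Y_t^TY_t)=\sigma_t$, and $Y_t=Y_0+O(\sqrt t)$. Thus $X_t=M^{-1/2}Y_t\tN^{-1/2}$ settles the case $t\le t_0$.

Finally, the set of $s\in[0,1]$ with $\sigma_s\in\Lambda(\Sp)$ is closed and contains $0$. If it contains $s<1$, then the case just proved, applied to a preimage of $\sigma_s$ and to $X_1$, shows that it contains an interval $[s,s+\varepsilon]$. Hence it is all of $[0,1]$. The preimages of the $\sigma_s$ are uniformly bounded, because $\Lambda$ is proper. Enlarging $c$ therefore covers $t>t_0$.
\end{proof}

The consequences for optimization are now short to derive.

\begin{theorem}\label{thm:descent}
Let $\cK$ and $c$ be as in Thm.~\ref{thm:lift}, and let $\varphi:\R^{2k}_\downarrow\to\R$ be any convex function. Let $X_0,X_1\in\cK$ satisfy $g:=f_\varphi(X_0)-f_\varphi(X_1)>0$.
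\begin{itemize}
\item[i)] For every $r\in(0,c]$, there is $X\in\Sp$ with
\[
\|X-X_0\|\le r,\qquad f_\varphi(X)\le f_\varphi(X_0)-\frac{r^2}{c^2}\,g.
\]
\item[ii)] Suppose that $f_\varphi$ is $C^2$ near $X_0$ and that $X_0$ is stationary with multiplier $L$. Then some unit vector $Z$ tangent to $\Sp$ at $X_0$ satisfies
\[
\nabla^2_{XX}\cL(X_0,L)[Z,Z]\le-\frac{2g}{c^2}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
For i), apply Thm.~\ref{thm:lift} with $t=r^2/c^2$. Convexity gives $f_\varphi(X)\le f_\varphi(X_0)-tg$.

For ii), let $b\ge0$ be the least number such that the Hessian form is at least $-b$ on unit tangent vectors. As $X\to X_0$ in $\Sp$, the difference $X-X_0$ is within $o(\|X-X_0\|)$ of the tangent space. Taylor's formula then gives
\[
f_\varphi(X)-f_\varphi(X_0)=\cL(X,L)-\cL(X_0,L)\ge-\bigl(\tfrac b2+o(1)\bigr)\|X-X_0\|^2.
\]
Inserting the points from i) and letting $r\to0$, we obtain $b\ge2g/c^2$.
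\end{proof}

\begin{remark}
The exponent $1/2$ in Thm.~\ref{thm:lift} cannot be increased. Take $k=1$, $\tN=I_2$, $d_1<d_n$, and the trace cost $f$. Let $X_0$ and $X_1$ be symplectic eigenvector pairs for $d_n$ and $d_1$. The Lagrangian is quadratic and has zero gradient at $X_0$. So $|f(X)-f(X_0)|\le c'\|X-X_0\|^2$ for all feasible $X$. Any $X$ with the interpolated value of $\Lambda$ has $f(X)\le f(X_0)-2t(d_n-d_1)$, and thus $\|X-X_0\|^2\ge2t(d_n-d_1)/c'$.
\end{remark}

\begin{remark}
Convexity in the logarithms cannot be replaced by convexity in the eigenvalues. For $n=k=1$ and $M=\tN=I_2$, the attainable spectra are $(s,1/s)$ with $s\ge1$. The cost $(\lambda_1-5)^2+(\lambda_2-6)^2$ has value $41$ and derivative $2$ at $s=1$, but value $33.64$ at $s=5$. So $X=I_2$ is a local minimizer that is not global.
\end{remark}

If $X_0$ is not a global minimizer, we can apply Thm.~\ref{thm:descent} to $\cK=\{X_0,X_1\}$ for any feasible $X_1$ of lower cost. This yields the extension of Thm.~\ref{thm:son}(iii).

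\begin{corollary}
Let $M\in\SPD(2n)$, $\tN\in\SPD(2k)$, and let $\varphi:\R^{2k}_\downarrow\to\R$ be convex. Then every local minimizer of $f_\varphi$ on $\Sp$ is a global minimizer. So is every stationary point near which $f_\varphi$ is $C^2$ and at which the second-order necessary condition holds.
\end{corollary}

\section{Conclusion}\label{sec:concl}
The absence of local nonglobal minimizers depends neither on a spectral gap nor on the cost being a trace. It holds for every spd weight and every convex function of the ordered logarithmic spectrum of $\tN X^TMX$, because segments between attainable logarithmic spectra can be followed from any feasible point at the optimal square-root rate. The resulting bounds on descent and negative curvature share one constant for all these costs. That constant depends on $M$, $\tN$, and the bounded set considered, and our proof does not give an explicit value for it.

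\end{document}
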